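# On the Limits of Mean Field Theory for Jacobians of Deep Random Neural Networks with Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a mixing assumption, Joudaki, Daneshmand and Bach bound the mean field error of Gram matrices in deep networks with batch normalization (BN) by roughly $n/\sqrt d$, where $n$ is the batch size and $d$ the width. They ask what holds for the input-output Jacobian. We determine how far such a bound extends when $n/d\to\gamma$, for a class of smooth activations that includes tanh, sigmoid and sin. For Gram matrices it holds at every ratio $\gamma>0$. For the normalized Gram matrix of a Jacobian-vector product it holds exactly when $\gamma$ is below an explicit threshold $\gamma_c$, and no activation in the class has $\gamma_c>2.23$. Mean field theory predicts that all samples respond equally to a perturbation of the batch. We prove that the responses instead follow an inverse-gamma law with tail exponent $1+\gamma_c/\gamma$. The results hold for Gaussian inputs up to depth $\exp(n^c)$, with no mixing assumption.

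## 1 Introduction

Mean field theory replaces averages over the neurons of a layer by expectations. This introduces a small error at every layer, and in a deep network the errors may accumulate.

Joudaki, Daneshmand and Bach [1] argue that BN prevents this accumulation for the Gram matrix of hidden representations. Assuming geometric ergodicity, they state a Frobenius error of order $n/\sqrt d$ at large depth, up to a logarithm and the dependence on the mixing rate. Their interest in Gram matrices comes from the connection with Jacobians, and they close by asking for results on the Jacobian of very deep networks of finite width.

We study whether mean field theory is as accurate for the Jacobian as it is for the representations. The size of the Jacobian is known to grow exponentially with depth [2], so we divide it out and examine the shape that remains. For $n$ proportional to $d$, we find

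$$
\text{squared error}\;\approx\;\frac{n^2}{d}\times
\begin{cases}
\text{const} & \text{for representations},\\[2pt]
\text{const}+\dfrac1{\gamma_c-n/d} & \text{for Jacobians}.
\end{cases}
$$

From $n/d=\gamma_c$ onward, the second factor diverges. For the sine activation this happens when the batch size is about half the width.

### 1.1 Our contributions

- We compute the limiting error for both matrices and locate the threshold $\gamma_c$. The lower bound applies to every deterministic prediction.
- We identify the limit law of the per-sample sensitivities, both at depths comparable to $n$ and far beyond.
- We show that the most sensitive sample exceeds the prediction by a factor $n^{\gamma/(\gamma+\gamma_c)+o(1)}$. The operator norm error is therefore polynomially large for every $\gamma>0$.

## 2 Motivation

Yang et al. [2] developed the mean field theory of BN and derived gradient explosion at infinite width. Labatie [4] studied the growth of sensitivity with depth, and Doshi et al. [5] computed Jacobian norms in a large-batch approximation. At finite width, Daneshmand et al. [3] bounded the Gram error for linear activations. Meterez et al. [6] obtained bounded gradients for linear networks with orthogonal weights, and Soleymani et al. [7] constructed weights with exponentially large Lipschitz constants. We know of no earlier limit law for the Jacobian of a nonlinear BN network at depths exceeding the width.

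Without normalization, the logarithm of a sensitivity performs a random walk. Hanin and Nica [8] proved the resulting log-normal law for ReLU; see also [9]. Fan and Wang [10] analyzed nearly orthonormal batches of size proportional to the width, at fixed depth and without BN. Our constant for representations agrees with the fixed point of their recursion.

The diffusion we obtain, and its inverse-gamma equilibrium, are those of the Bouchaud–Mézard model of wealth [11]. Physicists have used related diffusion approximations to predict power laws for Lyapunov vectors of globally coupled maps [12, 13]. Our contribution is to derive the diffusion from the network, with its coefficients, and to control it over very many layers. We use the corrector method of [14] and a soft-maximum comparison as in [15].

## 3 Problem settings and background

**Notation and terminology.** A bar denotes a batch average, $\overline x=\frac1n\sum_i x_i$, and $P=I_n-\frac1n\mathbf 1\mathbf 1^\top$. The operator, Frobenius and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The variables $g,g'$ are independent standard Gaussians.

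**Setup.** The network is that of [1]:

$$
h_{\ell+1}=W_\ell\,\sigma\circ\phi(h_\ell)\in\mathbb R^{d\times n},\qquad
G_\ell=\tfrac1d(\sigma\circ\phi(h_\ell))^\top(\sigma\circ\phi(h_\ell)).
$$

The weights are independent $\mathcal N(0,1/d)$ variables, and $\phi$ standardizes each row. The symmetric mean field fixed point is $G_*=\mathbb E[(\sigma\circ\phi(z))^{\otimes2}]$ with $z\sim\mathcal N(0,I_n)$.

The input $h_0$ and a direction $\dot h_0$ have independent standard Gaussian entries. After BN, this input has the same law as the mean field input in [1], whose rows are $\mathcal N(0,G_*)$.

Let $X_\ell=\sigma\circ\phi(h_\ell)P$ be the centered representation. Let $\dot X_\ell$ be its derivative with respect to $h_0$ in the direction $\dot h_0$, with the batch statistics differentiated as in [2]. Define

$$
H_\ell=\frac{n\,\dot X_\ell^\top\dot X_\ell}{\|\dot X_\ell\|_F^2},\qquad w_i(\ell)=(H_\ell)_{ii}.
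$$

We call $w_i$ the *sensitivity* of sample $i$. By construction $\overline w=1$.

The only permutation-invariant matrix with zero row sums and trace $n$ is $H_*=\frac n{n-1}P$. Hence $H_*$ is the mean field prediction at every depth, and it gives $w_i=1$ for all $i$. If a denominator vanishes, we set the undefined matrices equal to $G_*$ and $H_*$.

## 4 Why should Jacobians behave differently?

This section is heuristic and is not used in the proofs.

A layer contracts each deviation of the Gram matrix by a constant factor, so old errors are forgotten quickly. A sensitivity is instead *multiplied* by a random factor with relative variance of order $1/d$. The only restoring force comes from differentiating the batch statistics, which passes to each sample a share of order $1/n$ of the average sensitivity. In the time $\tau=\ell/n$, this suggests

$$
dU=\kappa(1-U)\,d\tau+s\sqrt\gamma\;U\,d\mathcal B,\qquad U_0=1, \tag{1}
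$$

where $\mathcal B$ is a Brownian motion and $\kappa,s$ are constants. Infinite width removes the second term, and freezing the batch statistics removes the first.

There are two obstacles to a proof. The drift per layer is no larger than the squared fluctuations of the Gram entries, so those cannot be discarded. Also, a single sample may carry a large part of the total sensitivity.

## 5 Main results

### 5.1 Stability assumption

Replacing $\sigma$ by $a\sigma+b$ with $a>0$ leaves $H_\ell$ unchanged and rescales $PG_\ell P$. We therefore normalize $\mathbb E\sigma(g)=0$ and $\mathbb E\sigma(g)^2=1$.

**Assumption 1.** The activation is smooth and not affine, each derivative of positive order is bounded, and $\lambda:=\mathbb E[g\,\sigma(g)\sigma'(g)]<1$.

A layer multiplies a small deviation in the squared length of a sample by $\lambda$, so the last condition expresses stability of $G_*$. Gaussian integration by parts gives $\lambda=\frac12\mathbb E[(g^2-1)\sigma^2]\ge-\frac12$.

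The assumption holds for tanh and the centered sigmoid, because $x\sigma(x)\sigma'(x)<\sigma(x)^2$ for $x\neq0$. It holds for sin, where $\lambda=2/(e^2-1)$.

With all functions evaluated at $g$, put

$$
\rho=(\mathbb E\sigma')^2,\qquad \chi=\mathbb E\sigma'^2,\qquad
\beta=\frac{\mathbb E[g\sigma'\sigma'']}{\chi},\qquad \theta=\frac{\beta}{1-\lambda},
$$

$$
\kappa=\frac{\operatorname{Var}(\sigma')+\operatorname{Var}(g\sigma')}{\chi},\qquad
s^2=\operatorname{Var}\Big(\frac{\sigma'^2g'^2}{\chi}+\theta\sigma^2\Big),\qquad
\gamma_c=\frac{2\kappa}{s^2}.
$$

The Hermite expansion of $\sigma$ shows that $\rho<1<\chi$. All limits below are taken under Assumption 1, in the regime

$$
n\to\infty,\qquad n/d\to\gamma\in[0,\infty),\qquad d,\ell\le L:=\exp(n^c),
$$

where $c=c(\sigma)>0$ is fixed in the proof.

### 5.2 The threshold for mean field accuracy

**Theorem 1 (Sharp threshold).** Let $\ell/n\to\infty$. Then $\|P(G_\ell-G_*)P\|_{\max}\le n^{-0.49}$ with probability tending to one, and

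$$
\frac1n\mathbb E\|P(G_\ell-G_*)P\|_F^2\to\frac{\gamma}{1-\rho^2}.
$$

If $\gamma<\gamma_c$, then

$$
\frac1n\mathbb E\|H_\ell-H_*\|_F^2\to\frac{\gamma}{1-\rho^2/\chi^2}+\frac{\gamma}{\gamma_c-\gamma}.
$$

If $\gamma\ge\gamma_c$, then $\frac1n\|H_\ell-H_*\|_F^2\to\infty$ in probability.

**Remark 1.** Exchangeability gives $\mathbb EH_\ell=H_*$ exactly. Thus $H_*$ is the best deterministic prediction in mean square, and no deterministic finite-width correction can reduce this error.

### 5.3 The law of the sensitivities

For $\gamma>0$, let $\nu=\gamma_c/\gamma$ and let $U_\infty$ have the inverse-gamma density

$$
\frac{\nu^{\nu+1}}{\Gamma(\nu+1)}\,x^{-\nu-2}e^{-\nu/x},\qquad x>0.
$$

This is the stationary law of (1) [11]. Its mean is one. Its variance is $1/(\nu-1)$ if $\nu>1$ and infinite otherwise. For $\gamma=0$, set $\nu=\infty$ and $U_\infty=1$.

**Theorem 2 (Limit law).** The following limits hold in probability.

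(a) If $\ell/n\to\tau<\infty$, the empirical law of $w_1(\ell),\dots,w_n(\ell)$ converges weakly to the law of $U_\tau$ in (1).

(b) If $\ell/n\to\infty$, it converges weakly to the law of $U_\infty$.

(c) If $\gamma>0$ and $\ell/(n\log n)\to\infty$, then
$$\frac{\log\max_i w_i(\ell)}{\log n}\to\frac{\gamma}{\gamma+\gamma_c}.$$

**Proof sketch.** We add to $\log w_i$ a small linear and quadratic function of the Gram fluctuations, chosen to cancel their effect on the drift. The corrected sensitivities obey approximately closed equations, stated in the next lemma. Write $\eta_n=s^2n/d$ and $\eta=s^2\gamma$, so that $\nu=2\kappa/\eta$.

**Lemma 3 (One step).** After modifying the chain on an event of probability at most $1/L$, there is a stopping time $\mathsf T$ with $\mathbb P(\mathsf T\le L)\le 1/L$, before which the following holds. There are adapted $\tilde w_i>0$ with batch average one and $|\tilde w_i/w_i-1|\le n^{-2/5}$. The one-layer increments $\xi_i$ of $\log\tilde w_i$ satisfy $|\xi_i|\le n^{-2/5}$ and, conditionally on the past,

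$$
n\,\mathbb E\xi_i=\kappa\Big(\frac1{\tilde w_i}-1\Big)-\frac{\eta_n}2(1-Y)+O(n^{-1/5}), \tag{2}
$$

$$
n\,\mathbb E\xi_i\xi_j=\eta_n(\mathbf 1_{i=j}-\pi_i-\pi_j+Y)+O(n^{-1/5}). \tag{3}
$$

Here $\pi_i=\tilde w_i/n$ and $Y=\sum_i\pi_i^2$, and the errors are uniform.

A moment bound then shows that $\max_i\pi_i\to0$, and (2)–(3) become the equations of independent copies of (1).

## 6 Consequences

Since $\|H_\ell\|\ge\max_iw_i$, Theorem 2(c) rules out a Jacobian analogue of the spectral concentration in [1] at every positive ratio.

**Corollary 4 (Spectral error).** If $\gamma>0$ and $\ell/(n\log n)\to\infty$, then with probability tending to one,
$$\|H_\ell\|/\|H_*\|\ge n^{\gamma/(\gamma+\gamma_c)-o(1)}.$$

The prediction also fails for typical samples, unless $\gamma=0$.

**Corollary 5 (Typical error).** If $\ell/n\to\infty$, then $\overline{|w-1|}$ converges in probability. The limit is $0$ for $\gamma=0$ and $2\nu^\nu e^{-\nu}/\Gamma(\nu+1)$ for $\gamma>0$. The latter is asymptotic to $\sqrt{2\gamma/(\pi\gamma_c)}$ as $\gamma\to0$.

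*Proof.* Apply Theorem 2(b) to $\overline{|w-1|}=2\,\overline{(1-w)_+}$. The limit is $2\mathbb E(U_\infty-1)_+$. If $\Gamma_a$ is a gamma variable of shape $a$, this equals $2[\mathbb P(\Gamma_\nu<\nu)-\mathbb P(\Gamma_{\nu+1}<\nu)]$. Integration by parts and Stirling's formula finish the proof. ∎

Changing the activation cannot move the threshold far.

**Corollary 6 (Universal limit).** Under Assumption 1, $\gamma_c\le1+\sqrt{3/2}<2.23$. For tanh and sigmoid, $\gamma_c\le1$.

*Proof.* Let $A=\sigma'(g)^2/\chi$ and $x=\sqrt{\operatorname{Var}A}$. Conditioning on $g$ gives $s^2\ge2\mathbb EA^2=2(1+x^2)$. Cauchy–Schwarz gives $\kappa\le1+\mathbb E[g^2A]\le2+\sqrt2x$. The maximum of $(2+\sqrt2x)/(1+x^2)$ is $1+\sqrt{3/2}$.

For tanh and sigmoid, $A$ decreases in $|g|$, so $\mathbb E[g^2A]\le1$. Also $\operatorname{Var}(\sigma')/\chi\le\mathbb E(\sqrt A-1)^2\le x^2$. Hence $\kappa\le1+x^2$. ∎

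For sin, the Gaussian integrals are elementary. They give $\kappa=2(1-e^{-1}-e^{-2})/(1+e^{-2})\approx0.875$, $s^2\approx3.540$ and $\gamma_c\approx0.494$. At $n=d$, the largest sensitivity is about $n^{0.67}$ times the prediction.

## 7 Proof of main theorems

### Main tools

Call a function *tame* if it is smooth and it and its derivatives grow at most polynomially. Let $F$ be a tame function of a bounded number of coordinates of a vector with law $\mathcal N(0,I+\Delta)$, where $\|\Delta\|_{\max}\le1$. Price's identity [16] and Taylor's formula give

$$
\mathbb EF=\sum_{j<k}\frac{\mathbb E_0D^jF}{j!}+O(\|\Delta\|_{\max}^k),\qquad
D=\frac12\sum_{\alpha,\alpha'}\Delta_{\alpha\alpha'}\partial_\alpha\partial_{\alpha'}, \tag{4}
$$

where $\mathbb E_0$ is expectation under $\mathcal N(0,I)$.

We also use two tail bounds. By Bernstein's inequality, an average of $d$ i.i.d. variables with variance at most $V$ and modulus at most $R$ deviates from its mean by more than $x$ with probability at most $2\exp(-dx^2/(2V+2Rx))$. By [17, Lemma 1], for $z\sim\mathcal N(0,\Sigma)$ and $x\ge1$,

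$$
\mathbb P\big(\,\big|\|z\|^2-\operatorname{tr}\Sigma\big|>4x\|\Sigma\|_F\big)\le2e^{-x}. \tag{5}
$$

Put $\delta=n^{-1/2}$, so that $1/d=O(\delta^2)$. For a small $\varepsilon>0$, write $O^*(x)$ for $O(n^{C\varepsilon}x)$, with $C$ independent of $\varepsilon$. Write $O_p^*(x)$ when such a bound holds in every fixed $L^p$ norm. Only finitely many of these bounds are used. We fix $\varepsilon$ so that every exponent $C\varepsilon$ is below $1/200$, and take $c=\varepsilon/4$.

### 7.1 Regular states

Give $\mathbb R^d$ the inner product $\langle x,y\rangle=x^\top y/d$, with norm $|\cdot|$. Let $x_i,\dot x_i$ be the columns of $X_\ell,\dot X_\ell$. Put $e_i=\dot x_i/|\dot x_i|$ and $\omega_i=\sqrt{w_i}$. Then $\overline{\omega^2}=1$, so $\overline\omega\le1$ and $\omega_i\le\sqrt n$.

Write the Gram matrix of $x_1,e_1,\dots,x_n,e_n$ as $I+\Delta$. Index its variable entries by $a$, counting each unordered pair of vectors once. Assign them the following multipliers, where $i\ne j$.

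| $\Delta_a$ | $q_i=\langle x_i,x_i\rangle-1$ | $k_i=\langle x_i,e_i\rangle$ | $\langle x_i,x_j\rangle$ | $\langle x_i,e_j\rangle$ | $\langle e_i,e_j\rangle$ |
|---|---|---|---|---|---|
| $\lambda_a$ | $\lambda$ | $\lambda/\sqrt\chi$ | $\rho$ | $\rho/\sqrt\chi$ | $\rho/\chi$ |

All five multipliers have modulus below one. Call the state $(\Delta,w)$ *regular* if

$$
\|\Delta\|_{\max}\le n^\varepsilon\delta,\qquad
|\overline q|,\ |\overline{\omega k}|\le\delta^{3/2},\qquad
\min_iw_i\ge n^{-\varepsilon}. \tag{6}
$$

Multiplying $x_i$ and $e_i$ by one row of $W_\ell$ gives a pair $v_i=(z_i,\zeta_i)$. These pairs have joint law $\mathcal N(0,I+\Delta)$, and centering gives the exact constraints

$$
\overline z=0,\qquad\overline{\omega\zeta}=0. \tag{7}
$$

Set $r=\overline{z^2}-1$ and $t_1=\overline{z\omega\zeta}$. The normalized row and its derivative, up to a common scale, are

$$
u_i=\frac{z_i}{(1+r)^{1/2}},\qquad
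\dot u_i=\frac{\omega_i\zeta_i}{(1+r)^{1/2}}-\frac{z_it_1}{(1+r)^{3/2}}.
$$

Define

$$
A_i=\sigma(u_i)-\overline{\sigma(u)},\qquad
B_i=\frac{\sigma'(u_i)\dot u_i-\overline{\sigma'(u)\dot u}}{\sqrt\chi\,\omega_i}.
$$

A superscript $+$ denotes the next layer. Given the present layer, the $d$ coordinates of $\big(x_i^+,\ \dot x_i^+/(\sqrt\chi\,|\dot x_i|)\big)_{i\le n}$ are independent copies of $(A_i,B_i)_{i\le n}$. The states therefore form a Markov chain.

Our input corresponds to a regular state at layer $-1$, with all $w_i=1$ and $\|\Delta\|_{\max}=O(1/n)$. In Sections 7.2–7.4, expectations are conditional on a regular state.

### 7.2 Expanding one row

For tame $f$, define two kinds of batch statistics:

- a *signal statistic* is $m=\overline{f(z)}$ with $\mathbb Ef(g)=\mathbb Ef'(g)=0$;
- a *tangent statistic* is $t=\overline{f(z)\omega\zeta}$ with $\mathbb Ef(g)=0$.

For *any* tame $f$, the constraints (7) let us subtract the offending linear or constant part. Thus $\overline{f(z)}-\mathbb Ef(g)$ is always a signal statistic, and $\overline{f(z)\omega\zeta}$ is always a tangent statistic.

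Each summand of a statistic must be differentiated at least twice before its $\mathbb E_0$-mean can be nonzero. Each factor $D$ in (4) supplies two derivatives. We use this count repeatedly.

**Lemma 7.** Every statistic is $O_p^*(\delta)$.

*Proof.* The statistic has weights $c_j/n$, where $c_j=1$ or $c_j=\omega_j$. Expand an even moment of order $p$ and group equal indices. If $b$ indices occur exactly once, (4) bounds the expectation by $O^*(\delta^b)$. The weights of each such index sum to at most one. The weights of an index repeated $k\ge2$ times sum to $n^{-k}\sum_jc_j^k\le\delta^k$, because $\sum_jc_j^2=n$. The moment is thus $O^*(\delta^p)$. ∎

Let $\Omega$ be the event that $|r|\le\frac12$ and all $|z_j|,|\zeta_j|\le n^\varepsilon$. The covariance of $z$ has trace $n(1+\overline q)$ and Frobenius norm $O^*(\sqrt n)$. Hence (5) and Gaussian tails give $\mathbb P(\Omega^c)\le e^{-n^\varepsilon}$ for large $n$.

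We condition every row on $\Omega$. The rows stay independent, and now $A_i,B_i=O^*(1)$ surely. The mean of any variable with polynomially bounded second moment changes by less than every power of $n$, so we may continue to use (4).

Expand $A_i$ and $B_i$ in $r$, and write each batch average as a constant plus a statistic. Lemma 7 bounds the remainders, giving

$$
A_i=\sigma(z_i)+\sum f(z_i)m+\sum f(z_i)mm'+O_p^*(\delta^3), \tag{8}
$$

$$
\sqrt\chi B_i=\zeta_i\big[\sigma'(z_i)+f_1(z_i)r+f_2(z_i)r^2\big]
-\frac{t_0+\psi(z_i)t_1+\sum f(z_i)mt}{\omega_i}+O_p^*(\delta^3). \tag{9}
$$

Here

$$
t_0=\overline{(\sigma'(z)-\mathbb E\sigma')\,\omega\zeta},\qquad
\psi(z)=z\sigma'(z)-\mathbb E[g\sigma'(g)].
$$

The sums range over fixed finite lists of tame functions $f$, signal statistics $m,m'$ and tangent statistics $t$. The lists do not depend on $i$.

### 7.3 Contraction of the Gram fluctuations

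Let $T_a$ be the row variable corresponding to $\Delta_a$. In the order of the table, these are $A_i^2-1$, $A_iB_i$, $A_iA_j$, $A_iB_j$ and $B_iB_j$. Let $S_i=B_i^2-1$. A hat denotes the average over the $d$ rows. A superscript $0$ means that $A_i,B_i$ are replaced by $\sigma(z_i)$ and $\sigma'(z_i)\zeta_i/\sqrt\chi$.

**Lemma 8.** We have

$$
\mathbb ET_a=\lambda_a\Delta_a+b_a+O^*(\delta^{3/2}),\qquad
\mathbb ES_i=\beta q_i+O^*(\delta^{3/2}).
$$

Here $b_a=0$ unless $\Delta_a=\langle e_i,e_j\rangle$, in which case $|b_a|\le\frac Cn\big(\frac{\omega_i}{\omega_j}+\frac{\omega_j}{\omega_i}\big)$.

The covariances among the $T_a$ and $S_i$ equal those of the $T_a^0$ and $S_i^0$ under $\mathbb E_0$, up to $O^*(\delta)$.

*Proof.* By (8)–(9), each variable differs from its leading part by $O_p^*(\delta)$. Together with (4), this proves the covariance claim. Direct differentiation gives $\mathbb E_0DT_a^0=\lambda_a\Delta_a$ and $\mathbb E_0DS_i^0=\beta q_i$.

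Terms with two or more statistics contribute $O^*(\delta^2)$ to the means. Consider a term with one statistic, whose coefficient depends on $v_i,v_j$.

For a summand with index $l\notin\{i,j\}$, the first-order term of (4) must place both derivatives on $v_l$. It is therefore a fixed multiple of $q_l$ or $k_l$. These summands contribute $O^*(|\overline q|+|\overline{\omega k}|+\delta^2)=O^*(\delta^{3/2})$ in total.

A summand with $l\in\{i,j\}$ has weight $1/n$, $\omega_i/(n\omega_j)$ or $\omega_j/(n\omega_i)$. Each weight is $O^*(\delta)$, so replacing $\mathbb E$ by $\mathbb E_0$ costs $O^*(\delta^2)$. Weights $1/n$ are absorbed in the error. The other weights occur only in $A_iB_j$ and $B_iB_j$. In $A_iB_j$ the integrand is odd in $\zeta_l$, so its $\mathbb E_0$-mean vanishes. In $B_iB_j$ we obtain $b_a$. ∎

**Regularity at the next layer.** Bernstein's inequality shows that all $\hat T_a$ and $\hat S_i$ lie within $n^{\varepsilon/2}\delta$ of their means, except with probability $O(n^2e^{-c'n^\varepsilon})$ for some $c'>0$. Also $|b_a|\le Cn^{\varepsilon/2}\delta$. Since $|\dot x_i^+|^2=\chi|\dot x_i|^2(1+\hat S_i)$, we obtain

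$$
w_i^+/w_i=1+O^*(\delta),\qquad
\Delta_a^+=\hat T_a+O^*(\delta^2), \tag{10}
$$

and the second relation is exact for $q_i^+$. Because $\max_a|\lambda_a|<1$, the first condition of (6) is preserved.

For the second condition, the same expansion in $r$ gives

$$
\overline{A^2}-1=\overline{\sigma(z)^2}-1-\lambda r+O_p^*(\delta^2),
$$

$$
\sqrt\chi\;\overline{\omega AB}=\overline{\sigma(z)\sigma'(z)\omega\zeta}-\lambda t_1+O_p^*(\delta^2).
$$

Both expressions are $O_p^*(\delta)$. Their means are $O^*(\delta^2)$, because $\mathbb Er=\overline q$ and $\mathbb Et_1=\overline{\omega k}$ cancel the first-order terms in (4). By Bernstein's inequality, both row averages are $O(n^{-4/5})$, except with probability $e^{-n^\varepsilon}$. The first average is $\overline{q^+}$, and the second is $(\sqrt\chi+o(1))\,\overline{\omega^+k^+}$. So the second condition is preserved too.

We condition each layer on these events as well. This changes the moments of the row averages by less than every power of $n$. Since $d,\ell\le L=\exp(n^{\varepsilon/4})$, the conditioned and original chains can be coupled to agree through layer $L$ with probability at least $1-1/L$.

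**Products of fluctuations.** Under $\mathbb E_0$, distinct $T_a^0$ are uncorrelated. Indeed, their product either has a centered factor whose sample index occurs only once, or is odd in some $\zeta_i$. Define

$$
V_{ab}=\mathbf 1_{a=b}\frac{\mathbb E_0(T_a^0)^2}{d(1-\lambda_a^2)},\qquad
N_a=\begin{cases}1+\omega_i+\omega_j&\text{if }\Delta_a=\langle e_i,e_j\rangle,\\1&\text{otherwise.}\end{cases}
$$

Since $b_a=O^*(N_a\delta^2)$ and all the means are $O^*(\delta)$, Lemma 8 and (10) give

$$
\mathbb E[\Delta_a^+\Delta_b^+]-V_{ab}
=\lambda_a\lambda_b(\Delta_a\Delta_b-V_{ab})+O^*\big((N_a+N_b)\delta^{5/2}\big). \tag{11}
$$

### 7.4 One step of the sensitivities

A *balanced form* is a sum $Q=\sum Q_{ab}(\omega)(\Delta_a\Delta_b-V_{ab})$, with repeated pairs allowed, such that:

- each coefficient is a deterministic number times a monomial of bounded degree in the $\omega_j^{\pm1}$;
- $\sum|Q_{ab}|(N_a+N_b)=O^*(1)$ on regular states.

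For quantities indexed by $i$, write $E_i\simeq E_i'$ if their difference is the sum of a balanced form, a function of the state that does not depend on $i$, and $O^*(\delta^{5/2})$.

**Lemma 9.** $\ \mathbb EA_i^2\simeq\lambda q_i$ and $\ \mathbb EB_i^2\simeq\beta q_i+\dfrac{\kappa}{nw_i}$.

*Proof.* Square (8) and (9), and apply (4) through second order. There are four kinds of terms.

*No statistic.* These give $1+\lambda q_i$ and $1+\beta q_i$ respectively, plus a fixed quadratic form in $(q_i,k_i)$. That form is $\simeq0$, because $V_{aa}$ depends only on the type of the entry.

*One signal statistic, $F(v_i)m$.* The summand $j=i$ gives a constant divided by $n$, up to $O^*(\delta^3)$. The linear parts of the other summands give a fixed multiple of $\overline q$, up to $O^*(\delta^3)$. Their quadratic parts have weights $1/n$ and are one fixed form in the entries of samples $i,j$. This form does not involve $e_j$, so all its entries have $N_a=1$. The whole term is $\simeq0$.

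*One tangent statistic, $\omega_i^{-1}F(v_i)t$.* Here $F$ is odd in $\zeta_i$. The summand $j=i$ again gives a constant divided by $n$, since $\omega_i$ cancels.

For $j\ne i$ there is no constant or linear part, because $v_i$ needs one derivative and $v_j$ needs two. The quadratic part changes sign under $e_j\mapsto-e_j$, so it contains no square $\Delta_a^2$. Its weights are $\omega_j/(n\omega_i)$, and

$$
\sum_j\frac{\omega_j}{n\omega_i}(1+\omega_i+\omega_j)=O^*(1).
$$

It is therefore balanced, and the term is $\simeq0$.

*Two statistics, with coefficient $F(v_i)$.* We may replace $F$ by $\mathbb E_0F$ at cost $O^*(\delta^3)$. To see this, absorb $\omega_i^{-1}$ into each tangent statistic, so that its summand $i$ has weight $1/n$. Expand the product of $F-\mathbb E_0F$ and the two statistics over indices $j,l$.

- If $i,j,l$ are distinct, five derivatives are needed. The expectation is $O^*(\delta^3)$ and the total weight is $O^*(1)$.
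- If exactly two coincide, the expectation is $O^*(\delta)$ and the total weight is $O^*(1/n)$.
- If all three coincide, the weight is $n^{-2}$.

After this replacement, terms with two signal statistics do not depend on $i$. Terms with exactly one tangent statistic vanish, since $F$ is odd in $\zeta_i$.

The remaining term is $(t_0+\psi(z_i)t_1)^2/(\chi w_i)$ in $B_i^2$. As $\mathbb E\psi(g)=0$, it contributes

$$
\frac{\mathbb Et_0^2+\operatorname{Var}(g\sigma')\,\mathbb Et_1^2}{\chi w_i}.
$$

The diagonal summands of $\mathbb Et_0^2$ and $\mathbb Et_1^2$ total $\operatorname{Var}(\sigma')/n$ and $1/n$, up to $O^*(\delta^3)$. They give $\kappa/(nw_i)$. A summand with $j\ne l$ starts at second order and is odd under $e_j\mapsto-e_j$, so its quadratic part contains no square. These parts make up a balanced form, because

$$
\sum_{j,l}\frac{\omega_j\omega_l}{n^2w_i}(1+\omega_j+\omega_l)=O^*(1).\qquad∎
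$$

**Proof of Lemma 3.** We have

$$
\mathbb E\log(1+\hat S_i)=\mathbb ES_i-\tfrac12(\mathbb ES_i)^2-\tfrac1{2d}\operatorname{Var}S_i+O^*(\delta^3).
$$

By Lemma 8, $(\mathbb ES_i)^2\simeq\beta^2q_i^2\simeq0$ and $d^{-1}\operatorname{Var}S_i\simeq0$. Now use Lemma 9 and $\theta(1-\lambda)=\beta$. The mean increment of $\log|\dot x_i|^2+\theta q_i$ is

$$
c_0+\frac\kappa{nw_i}+Q_i+O^*(\delta^{5/2}),
$$

where $c_0$ does not depend on $i$ and $Q_i$ is balanced. Define

$$
\Psi_i=\sum\frac{Q_{i,ab}(\omega)}{1-\lambda_a\lambda_b}(\Delta_a\Delta_b-V_{ab}),\qquad
y_i=\log|\dot x_i|^2+\theta q_i+\Psi_i,\qquad
\tilde w_i=\frac{e^{y_i}}{\overline{e^y}}.
$$

Then $\Psi_i=O^*(\delta^2)$ and $\tilde w_i/w_i=1+O^*(\delta)$. By (10), each coefficient of $\Psi_i$ changes by a relative amount $O^*(\delta)$ in one layer. Hence (11) gives $\mathbb E\Psi_i^+-\Psi_i=-Q_i+O^*(\delta^{5/2})$, and

$$
y_i^+-y_i=c_0+\frac{\kappa}{n\tilde w_i}+M_i+O^*(\delta^{5/2}),\qquad\mathbb EM_i=0.
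$$

Up to $O^*(\delta^2)$, $M_i$ is the centered row average of $B_i^2+\theta A_i^2$. Thus $M_i=O^*(\delta)$, and Lemma 8 gives

$$
\mathbb EM_iM_j=\frac{s^2}d\mathbf 1_{i=j}+O^*(\delta^3).
$$

With $M_\pi=\sum_j\pi_jM_j$, the increment of $\log\overline{e^y}$ is

$$
c_0+\frac\kappa n+M_\pi+\frac12\Big(\sum_j\pi_jM_j^2-M_\pi^2\Big)+O^*(\delta^{5/2}).
$$

Subtracting it from $y_i^+-y_i$ proves (2), (3) and the bound on $\xi_i$.

Let $\mathsf T$ be the first layer that is not regular. Only the third condition of (6) can fail. Put $K=n^{\varepsilon/2}$. By (2) and (3),

$$
\mathbb E(\tilde w_i^+)^{-K}
\le\tilde w_i^{-K}\Big[1+\frac Kn\Big(CK-\frac\kappa{\tilde w_i}\Big)\Big]
\le\tilde w_i^{-K}+2(CK/\kappa)^K.
$$

For the last inequality, the bracket is at most one when $\tilde w_i\le\kappa/(CK)$, and it is always at most two. The stopped process therefore has unconditional moment $\mathbb E\tilde w_i^{-K}\le 3L(CK/\kappa)^K$ through layer $L$.

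Failure of regularity requires $\tilde w_i\le2n^{-\varepsilon}$ for some $i$ at the preceding layer. By Markov's inequality, this has probability at most $3Le^{-K}$ for each sample and layer. A union bound gives $\mathbb P(\mathsf T\le L)\le1/L$. ∎

### 7.5 From one step to large depth

We work with the modified chain before $\mathsf T$. All quantities below are polynomially bounded in $n$, also in the original network. The exceptional events therefore affect none of the limits.

**Moments.** Fix $1<p<1+\nu$ and let $\mathsf m_p=\overline{\tilde w^p}$. Under the probability vector $\pi$, the variables $\pi_i^{p-1}$ and $\pi_i$ are positively correlated. Hence $\overline{\tilde w^p\pi}\ge Y\mathsf m_p$. Expanding $e^{p\xi_i}$ and using (2)–(3), we get, conditionally on the past,

$$
n\,\mathbb E(\mathsf m_p^+-\mathsf m_p)
\le p\kappa\,\mathsf m_{p-1}-p\Big(\kappa-\frac{(p-1)\eta}2-o(1)\Big)\mathsf m_p
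\le C_p-c_p\mathsf m_p
$$

for some $c_p>0$. The last step uses $p-1<2\kappa/\eta$ and $\mathsf m_{p-1}\le\mathsf m_p^{1-1/p}$. Initially $\mathsf m_p=1+o(1)$. So, uniformly in $\ell\le L$,

$$
\mathbb E\mathsf m_p=O(1),\qquad\mathbb E\max_i\pi_i=O(n^{1/p-1}). \tag{12}
$$

Note also that $Y\le\max_i\pi_i$.

**Proof of Theorem 2(a) and (b).** The solution of (1) started at $x$ is

$$
U_\tau^x=xZ_\tau+U_\tau^0,\qquad Z_\tau=e^{\sqrt\eta\,\mathcal B_\tau-(\kappa+\eta/2)\tau},
$$

where $U^0_\tau\ge0$ is the solution started at zero.

Take $f\in C_c^\infty(0,\infty)$ and set $f_\tau(x)=\mathbb Ef(U_\tau^x)$. Since $xZ_\tau\le U_\tau^x$, we have $|x^kf_\tau^{(k)}(x)|\le\sup_y|y^kf^{(k)}(y)|$. The first three derivatives of $f_\tau$ with respect to $\log x$ are therefore uniformly bounded. If $\mathcal A$ is the generator of (1), then $\partial_\tau f_\tau=\mathcal Af_\tau$, and $\partial_\tau^2f_\tau=(\mathcal A^2f)_\tau$ is bounded.

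Put $\Phi_j=\frac1n\sum_if_{(\ell-j)/n}(\tilde w_i(j))$. In the variable $\log x$, the generator has drift $\kappa(1/x-1)-\eta/2$ and variance $\eta$. By Taylor's formula and (2)–(3), the conditional mean and the conditional second moment of $\Phi_{j+1}-\Phi_j$ are both

$$
O\big(n^{-1}(\max_i\pi_i+o(1))\big).
$$

By (12) and orthogonality of martingale increments, $\Phi_\ell-\Phi_{\ell-J}\to0$ in $L^1$ whenever $J=O(n)$.

Taking $J=\ell$ proves (a). For (b), take $J=\lceil\tau n\rceil$. Coupling $U^x$ with a stationary solution and using $\mathbb EZ_\tau=e^{-\kappa\tau}$ gives

$$
|f_\tau(x)-\mathbb Ef(U_\infty)|\le\|f'\|_\infty e^{-\kappa\tau}(x+1).
$$

As $\tilde w$ has average one, $|\Phi_{\ell-J}-\mathbb Ef(U_\infty)|\le2\|f'\|_\infty e^{-\kappa\tau}$. Let $n\to\infty$ and then $\tau\to\infty$. ∎

**Proof of Theorem 2(c).** Put $\mu=1+\nu$, so the claimed exponent is $1/\mu$. The upper bound follows from (12) by letting $p\uparrow\mu$.

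For the lower bound, consider the last $J=\lceil2n\log n/(\eta\mu^2)\rceil$ layers. Let $I$ be the set of samples with $\tilde w_i(\ell-J)\ge\frac12$. By part (b), $|I|\ge c'n$ with probability tending to one.

Since $\kappa+\eta/2=\mu\eta/2$, equation (2) shows that the total drift of each $\log\tilde w_i$ over these layers is at least $-(1+o(1))\log n/\mu$. Let $\Xi_i$ be the corresponding martingale part. It suffices to prove that, with probability tending to one,

$$
\max_{i\in I}\Xi_i\ge(2-o(1))\log n/\mu. \tag{13}
$$

This holds for independent centered Gaussians of variance $\eta_nJ/n$. We compare $\Xi$ with such a vector.

The soft maximum $(\log n)^{-1}\log\sum_{i\in I}n^{\Xi_i}$ is within one of the maximum. Compose it with any translate of a fixed smooth step function. The absolute values of the second and third partial derivatives of this test function sum to $O(\log^2n)$.

Replace the martingale increments, from last to first, by independent $\mathcal N(0,\frac{\eta_n}nI_n)$ vectors. At each replacement, expand around the sum of the earlier martingale increments and the later Gaussian ones. The first-order terms have mean zero. By (3), (12) and $|\xi_i|\le n^{-2/5}$, the expectation changes by

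$$
O\big(n^{-1}\log^2n\,(n^{1/p-1}+n^{-1/5})\big).
$$

The sum over $J=O(n\log n)$ replacements tends to zero, which proves (13). ∎

**Proof of Theorem 1.** The matrix $PG_*P$ equals $\mathbb E[AA^\top]$ at the initial state. By symmetry and the estimate of $\mathbb E\overline{A^2}$ in Section 7.3, it is $(1+O^*(\delta^2))P$. The entrywise bound now follows from (6). Moreover,

$$
\frac1n\|P(G_\ell-G_*)P\|_F^2=\frac1n\sum_{i\ne j}\langle x_i,x_j\rangle^2+o(1).
$$

Entries involving two different samples have $\mathbb E_0(T_a^0)^2=1$. Iterating (11) shows that the expectation of this expression tends to $\gamma/(1-\rho^2)$.

For the Jacobian, we have the identity

$$
\frac1n\|H_\ell-H_*\|_F^2=\overline{w^2}-\frac n{n-1}+R,\qquad
R=\frac1n\sum_{i\ne j}w_iw_j\langle e_i,e_j\rangle^2\ge0.
$$

If $\gamma\ge\gamma_c$, then $\mathbb EU_\infty^2=\infty$. Theorem 2(b), applied to truncations of $x^2$, gives $\overline{w^2}\to\infty$ in probability.

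If $\gamma<\gamma_c$, then (12) holds for some $p>2$. Uniform integrability gives

$$
\mathbb E\overline{w^2}-1\to\operatorname{Var}U_\infty=\frac\gamma{\gamma_c-\gamma}.
$$

On regular states $R=O^*(1)$. By (10) and (11), its conditional mean at the next layer is

$$
\frac{\rho^2}{\chi^2}R+\frac nd(1-Y)+O^*\big(\delta^{1/2}(1+\overline{\omega^3})\big).
$$

By (12), $\mathbb EY\to0$ and $\mathbb E\overline{\omega^3}=O(1)$, uniformly in depth. Iterating gives $\mathbb ER\to\gamma/(1-\rho^2/\chi^2)$. ∎

## 8 Limitations and Future Directions

**Depth and inputs.** We reach depth $\exp(n^c)$, starting from the mean field input. We do not prove the ergodicity conjectured in [1]. Rapid mixing would not remove the obstruction, however. If the state chain comes within $o(1)$ of an invariant law in total variation by layer $L$, our limits in probability also hold under that law.

**Other activations.** Our expansions need smoothness, which excludes ReLU, SELU and CELU. ReLU also has $\lambda=1$, so its sample lengths do not contract at a constant rate.

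**Backward propagation.** We study the Jacobian applied to one direction. We do not determine its full singular value distribution, or the law of back-propagated per-sample gradients.

**Larger batches.** The tail exponent tends to one as $\gamma$ grows. It remains open at which batch size a bounded number of samples begins to carry a fixed fraction of the total sensitivity.
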